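\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Capacity of generalized diamond networks: the second-order term for large alphabets and bounds for fixed alphabet sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-error correction in the generalized diamond networks $\cN_s$, where only the edges
leaving the source can be attacked. For fixed $s\ge 2$, and an alphabet size $q$ tending to infinity
through all integers, we show that the maximum code size is $q^s-(1+o(1))\,q^{s-1/s}$. For fixed $q$ and
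$s\to\infty$ we prove the upper bound $(1+o(1))\frac{1+\log_2 q}{(q-1)s}\,q^{s+1}$. If $q$ is a power of two,
then this bound is asymptotically attained along a sequence of values of $s$.

\medskip
\noindent
\textbf{Mathematics Subject Classification} 94B65, 05B15
\end{abstract}

\section{Introduction}\label{sec_intro}

If an adversary has access to only some of the edges of a network, then the cut-set bounds of
\cite{RK} need not be attained, and the intermediate nodes may have to decode partially. This was
discovered for the diamond network \cite{BR} and studied systematically by Beemer, K{\i}l{\i}\c{c}, and
Ravagnani \cite{BKR}. Their family~B consists of the following networks $\cN_s$. A source $S$ is joined to a
node $V_1$ by one edge and to a node $V_2$ by $s+1$ edges. The terminal $T$ is reached by one edge from $V_1$
and by $s$ edges from $V_2$. The adversary may change the symbol on one edge leaving $S$. We write
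$\sigma(\cN_s,q)$ for the largest number of messages that can be sent safely in a single use of the network
over an alphabet of size $q$. So, the $1$-shot capacity is $\log_q\sigma(\cN_s,q)$.

For the diamond network we have $\sigma(\cN_1,q)=q-1$ \cite{BR}. For $s\ge 2$ and large prime powers $q$ the bounds
$q^{s-1}\le\sigma(\cN_s,q)<q^s$ were shown in \cite{BKR}. The closest earlier work is that of Kurz \cite{Kurz}, whose
main theorem turns the determination of $\sigma(\cN_s,q)$ into a covering problem. He solved or bounded this
problem by computer for small parameters. Two of his lower bounds were improved by Hojny, K{\i}l{\i}\c{c},
Kurz, and Ravagnani \cite{HKKR}, who found $\sigma(\cN_2,4)\ge 10$ and
$\sigma(\cN_2,5)\ge 16$.\footnote{Read literally, \cite[Proposition 4.3]{HKKR} would give $\sigma(\cN_s,q)=q^s$. Its proof
forwards $s+2$ symbols to the terminal and so does not apply to $\cN_s$. The strict inequality is recalled in
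\cite[Section 3.1]{HKKR}.} Kurz also showed that the value $\frac{q^s+q}{2}-1$, suggested in a preprint version of
\cite{BKR}, is not correct for all parameters. He left open whether it is correct for large $q$.

Here we solve Kurz's covering problem asymptotically. Our main result, Theorem~\ref{thm_main}, says that for
every fixed $s\ge 2$ there is a $\delta>0$ with
\begin{equation}\label{eq_main}
  \sigma(\cN_s,q)=q^s-\big(1+O(q^{-\delta})\big)\,q^{s-1/s}\qquad(q\to\infty).
\end{equation}
No arithmetic condition on $q$ is needed. Thus both the exponent and the leading constant of the gap to the
cut-set bound $q^s$ are determined. We also treat the opposite regime, where $q$ is fixed and $s\to\infty$. There we
improve the sphere packing bound by the factor $(1+\log_2q)/q$, and we show that this factor is best possible if $q$
is a power of two.

Section~\ref{sec_prelim} fixes the notation and recalls the covering problem. In Section~\ref{sec_structure} we
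study the structure of covers and prove an isoperimetric inequality that limits what a single state of $V_2$ can
achieve. Codes are constructed in Section~\ref{sec_lower} and the matching upper bounds are derived in
Section~\ref{sec_upper}. Section~\ref{sec_conclusion} contains a summary and open problems.

\section{Preliminaries}\label{sec_prelim}

Let $s\ge 1$ and let $\cA$ be an alphabet of size $q\ge 2$. A \emph{code} is a non-empty set $C\subseteq\cA^{s+2}$.
We write codewords as $c=(c_0,\bar c)$ with $\bar c=(c_1,\dots,c_{s+1})$, and put $\bar B:=\{\bar c: c\in B\}$ for
$B\subseteq C$. The symbol $c_0$ is sent to $V_1$ and is called the \emph{color} of $c$, while $\bar c$ is sent to $V_2$.
A set of codewords with pairwise different colors is \emph{rainbow}. The Hamming distance is denoted by $d(\cdot,\cdot)$
and the minimum distance by $d(C)$, where $d(C)=\infty$ if $|C|=1$. Note that $d(C)\ge 3$ iff any two codewords that agree in
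$s$ positions are equal.

\begin{definition}
  A code $C$ \emph{can be $1$-error corrected} for $\cN_s$ if there are maps $F_1\colon\cA\to\cA$ and
  $F_2\colon\cA^{s+1}\to\cA^s$ such that $c\in C$ is determined by $\big(F_1(y_0),F_2(y)\big)$ whenever
  $d\big(c,(y_0,y)\big)\le 1$. The maximum size of such a code is $\sigma(\cN_s,q)$.
\end{definition}

The elements of $\cA^{s+1}$ are called \emph{points}. A \emph{line} in direction $i$ is a set of $q$ points that agree
outside position $i$. For a point $y$ let
\[
  \tau(y)=\tau_C(y):=\{c\in C: d(\bar c,y)\le 1\}
\]
be the set of codewords that $V_2$ cannot rule out on receiving $y$. If $d(C)\ge 3$, then $c\mapsto\bar c$ is injective,
each line contains at most one element of $\bar C$, each $\tau(y)$ is rainbow, and $\tau(\bar c)=\{c\}$ for all $c\in C$.

\begin{definition}
  A \emph{cover} of $C$ is a family $\cB$ of non-empty rainbow subsets of $C$ such that every $\tau(y)$ with
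  $|\tau(y)|\ge 2$ is contained in a member of $\cB$.
\end{definition}

\begin{theorem}[{Kurz \cite[Lemma 5 and Theorem 12]{Kurz}}]\label{thm_kurz}
  A code $C$ can be $1$-error corrected for $\cN_s$ iff $d(C)\ge 3$ and $C$ has a cover $\cB$ with
  $|C|+|\cB|\le q^s$.
\end{theorem}

Apart from textbook facts, the only other result that we use without proof is a bound for Jacobsthal's function.

\begin{theorem}[Iwaniec \cite{Iwaniec}]\label{thm_iwaniec}
  There is an absolute constant $\gamma$ such that, for all $z\ge 2$, every interval of length $\gamma z^2$ contains
  an integer without prime divisors $p\le z$.
\end{theorem}

The constants implied by $O(\cdot)$ and $\Theta(\cdot)$ depend on $s$ only. Euler's totient function is denoted by $\varphi$.

\section{Structure of covers for generalized diamond networks $\cN_s$}\label{sec_structure}

For constructions it is convenient to describe a cover by the message that $V_2$ sends after it has detected an error.
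In that case the terminal receives the correct color, so that we face a zero-error side-information problem in the
sense of Witsenhausen \cite{Witsenhausen}.

\begin{definition}
  A map $h$ defined on a set $Y$ of points is a \emph{hint} for $C$ on $Y$ if $c$ is determined by $\big(h(y),c_0\big)$
  whenever $y\in Y$ and $c\in\tau(y)$. Equivalently, $\bigcup_{h(y)=b}\tau(y)$ is rainbow for each value $b$ of $h$.
\end{definition}

Hints on disjoint sets can be joined by using disjoint sets of values.

\begin{lemma}\label{lemma_hint}
  If $d(C)\ge 3$ and $C$ has a hint on $\cA^{s+1}$ with at most $N$ values, then
  $\sigma(\cN_s,q)\ge\min\{|C|,\,q^s-N\}$.
\end{lemma}
\begin{proof}
  We may assume that the minimum is a positive integer. Choose $C'\subseteq C$ of this size. The non-empty sets
  $C'\cap\bigcup_{h(y)=b}\tau_C(y)$ form a cover of $C'$ with at most $N$ members, so that Theorem~\ref{thm_kurz} applies.
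\end{proof}

Our next lemma shows that a whole line of points costs only a bounded number of values.

\begin{lemma}\label{lemma_lines}
  Let $C,C'\subseteq\cA^{s+2}$ have minimum distance at least $3$, and let $Y$ be contained in a union of $N$ lines.
  Then there is a map with at most $s^4N$ values that is a hint on $Y$ both for $C$ and for $C'$.
\end{lemma}
\begin{proof}
  Let $\Lambda$ be a line in direction $i$. For $l\in\{1,\dots,s+1\}\setminus\{i\}$ let $C_l$ consist of the codewords of $C$
  that agree with the points of $\Lambda$ in the $s-1$ positions $\{1,\dots,s+1\}\setminus\{i,l\}$. Each $C_l$ is rainbow
  since $d(C)\ge 3$. So, every color occurs at most $s$ times in $\bigcup_l C_l$, and this union contains $\tau(y)$ for all
  $y\in\Lambda$. A codeword with $\bar c\in\Lambda$ lies in every $C_l$, so that its color occurs only once. A codeword with
  $\bar c\notin\Lambda$ lies in $\tau(y)$ for at most one $y\in\Lambda$, and each $\tau(y)$ contains at most $s$ such codewords.

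  Join $y,y'\in\Lambda$ if $\tau(y)\cup\tau(y')$ is not rainbow. By the above this graph has maximum degree at most $s(s-1)$.
  Hence $\Lambda$ splits into at most $s^2$ independent sets, and the index of the part containing $y$ is a hint for $C$ on $\Lambda$.
  The same holds for $C'$. Now map $y\in Y$ to one of the $N$ given lines through $y$, together with its two indices on that line.
\end{proof}

In the other direction we need to know how much a single member of a cover can achieve. For $x,z\ge 0$ the
\emph{logarithmic mean} is $L(x,z):=\int_0^1x^\theta z^{1-\theta}\,d\theta$. It is non-decreasing in both arguments and satisfies
\begin{equation}\label{eq_L}
  L(x,z)\ln\frac zx=z-x\quad(x,z>0),\qquad\quad
  \sum_j L(x_j,z_j)\le L\Big(\sum_j x_j,\sum_j z_j\Big),
\end{equation}
where the second statement is H\"older's inequality applied for each $\theta$. For $B,Y\subseteq\cA^n$ let $e(B,Y)$ be the
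number of pairs in $B\times Y$ at distance $1$. The following inequality is in the spirit of the Loomis--Whitney inequality
\cite{LW} and of the edge-isoperimetric inequality for the cube \cite{Harper}. As usual for these, the proof is an induction over slices.

\begin{theorem}\label{thm_iso}
  Let $B,Y\subseteq\cA^n$ be disjoint, where $B\ne\emptyset$ and $d(B)\ge 2$. Then
  \[
    e(B,Y)\le |Y|+L\big(|B|,|B|+|Y|\big)\cdot\ln|B|.
  \]
\end{theorem}
\begin{proof}
  For $n=0$ the left-hand side is zero, so let $n\ge 1$. For $a\in\cA$ let $B_a\subseteq B$ and $Y_a\subseteq Y$ consist of the words
  with last symbol $a$. Put $b_a:=|B_a|$, $y_a:=|Y_a|$, and $L_a:=L(b_a,b_a+y_a)$. By \eqref{eq_L} it suffices to show
  \begin{equation}\label{eq_slice}
    e(B,Y_a)\le y_a+L_a\ln|B|\qquad\text{for all }a\in\cA.
  \end{equation}
  The pairs counted by $g_a:=e(B\setminus B_a,Y_a)$ differ in the last position. Each element of $B\setminus B_a$ lies in at most one of
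  them. Since $d(B)\ge 2$, so does each element of $Y_a$. Thus $g_a\le y_a$ and $b_a+g_a\le|B|$. If $b_a=0$, then
  $e(B,Y_a)=g_a\le y_a$. If $b_a\ge 1$, then
  \[
    g_a=L(b_a,b_a+g_a)\ln\frac{b_a+g_a}{b_a}\le L_a\ln\frac{|B|}{b_a},
  \]
  while the induction hypothesis gives $e(B_a,Y_a)\le y_a+L_a\ln b_a$. Adding both inequalities yields \eqref{eq_slice}.
\end{proof}

\begin{example}\label{ex_tight}
  Let $U\subseteq\cA$ carry the structure of an abelian group of order $r\ge 2$. Let $B$ be the set of words in $U^n$ with
  sum zero and $Y=U^n\setminus B$. Then $|B|=r^{n-1}$ and both sides in Theorem~\ref{thm_iso} equal $n|Y|$.
\end{example}

This suggests looking for covers whose members are copies of Example~\ref{ex_tight} with $|B|=q$. For large alphabets we will
take $n=s+1$ and $r=q^{1/s}$. For fixed alphabets we will take $r=2$ and $n=1+\log_2q$.

\section{Lower bounds for the maximum code sizes}\label{sec_lower}

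The lower bound $q^{s-1}$ of \cite{BKR} is obtained by letting $V_2$ correct the error on its own. In our codes $V_2$ in general only detects
the error, and the color is needed to finish the decoding.

\subsection{A construction based on subfields}

Let $r$ be a prime power, $t=r^s$, and $K=\F_r\subseteq F=\F_t$. On $F^s$ we use the linear forms $\ell_i(\xi):=\xi_i$ for
$1\le i\le s$ and $\ell_{s+1}(\xi):=-\xi_1-\dots-\xi_s$. Any $s$ of them are a basis of the dual space. We call a linear form
\emph{generic} for a basis of the dual space if its $s$ coefficients in that basis are linearly independent over $K$.

\begin{lemma}\label{lemma_subfield}
  There is a map $h$ on $F^{s+1}$ with at most $\frac{t^s-t^{s-1}}{r-1}$ values and the following property. If $\ell$ is generic
  for $(\ell_1,\dots,\ell_s)$, then $\xi\in F^s$ is determined by $\big(h(v),\ell(\xi)\big)$ whenever
  $d\big(v,(\ell_1(\xi),\dots,\ell_{s+1}(\xi))\big)\le 1$.
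\end{lemma}
\begin{proof}
  Given $v$, choose a $1$-dimensional $K$-subspace $U$ of $F$ that contains $v_1+\dots+v_{s+1}$, and let $h(v)$ be the coset
  $(v_1,\dots,v_s)+U^s$. There are $\frac{t-1}{r-1}$ subspaces $U$, and $U^s$ has $t^{s-1}$ cosets in $F^s$. This gives the number of values.
  The differences $v_i-\ell_i(\xi)$ add up to $v_1+\dots+v_{s+1}$ and at most one of them is non-zero. So all of them lie in $U$,
  i.e., $\xi\in h(v)$. Finally, write $U=Ke$ and $\ell=\sum_{i\le s}\lambda_i\ell_i$. For $k\in K^s\setminus\{0\}$ we have
  $\ell(ek)=e\sum_i\lambda_ik_i\ne 0$, so that $\ell$ is injective on $h(v)$.
\end{proof}

\begin{theorem}\label{thm_subfield}
  Let $s\ge 1$ and $q=r^s$ for a prime power $r$. Then there is a code $C$ with $|C|=q^s$ and $d(C)\ge 3$ that has a hint on
  $\cA^{s+1}$ with at most $\frac{q^s-q^{s-1}}{r-1}$ values. In particular,
  \[
    \sigma(\cN_s,q)\ge q^s-\frac{q^s-q^{s-1}}{q^{1/s}-1}.
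  \]
\end{theorem}
\begin{proof}
  Let $\cA=F$, let $\lambda_1,\dots,\lambda_s$ be a $K$-basis of $F$, and put $\ell_0:=\sum_{i\le s}\lambda_i\ell_i$. The code
  $C=\{(\ell_0(\xi),\dots,\ell_{s+1}(\xi)):\xi\in F^s\}$ has a parity check matrix with the columns
  $(0,-1),(1,\lambda_1),\dots,(1,\lambda_s),(1,0)$. These are pairwise linearly independent, so that $d(C)\ge 3$. Now apply
  Lemma~\ref{lemma_subfield} and Lemma~\ref{lemma_hint}.
\end{proof}

\subsection{Arbitrary large alphabet sizes}

In this subsection we assume $s\ge 2$. Rounding $q$ down to an $s$-th power can already cost about $s^2q^{s-1/s}$ codewords,
which is more than the term that we want to determine. So, the remaining symbols have to be used as well. To this end we adapt
Wilson's construction \cite{Wilson} of orthogonal Latin squares of order $mt+u$; see \cite{Blanchard} for orthogonal arrays of higher strength.
Choosing the parameters of such constructions by a sieve goes back to \cite{CES}. The additional task here is to keep the
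number of values of the hint asymptotically unchanged.

The first ingredient is a code with one extra coordinate $*$. Let $I:=\{0,1,\dots,s+1,*\}$.

\begin{lemma}\label{lemma_frame}
  Let $\rho>1$ be an integer whose prime divisors all exceed $\binom{s+2}{2}$, and let $t=\rho^s$. Then there are a set $R$ of size $t$,
  a set $X\subseteq R^I$ of size $t^s$, a map $h$ on $R^{s+1}$ with at most $t^s/\varphi(\rho)$ values, and a map $\pi$ on $R$ with
  $t/\rho$ values such that $x\in X$ is determined by each of the following:
  \begin{enumerate}
    \item[(i)] any $s$ of its coordinates;
    \item[(ii)] $h(v)$ and $x_k$, where $k\in\{0,*\}$ is given and $d\big(v,(x_1,\dots,x_{s+1})\big)\le 1$;
    \item[(iii)] $\big(\pi(x_j)\big)_{j\in J}$ and $x_k$, where an $s$-set $J\subseteq I\setminus\{0\}$ and $k\in\{0,*\}\setminus J$ are given.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The statement passes from two coprime values of $\rho$ to their product, by taking direct products and applying the maps componentwise.
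  So let $\rho=r$ be a prime power and $R=F$. For a fixed basis, a uniformly random linear form satisfies a given non-trivial $K$-linear
  relation between its coefficients with probability $1/t$. Up to scalars there are $\frac{t-1}{r-1}$ relations, so that the form fails to be
  generic with probability less than $\frac1{r-1}\le\binom{s+2}{2}^{-1}$.

  Hence there is a form $\ell_*$ that is generic for all $s+1$ bases contained in $\{\ell_1,\dots,\ell_{s+1}\}$. The coefficients of a generic form
  are non-zero, so that any $s$ of the forms $\ell_1,\dots,\ell_{s+1},\ell_*$ are a basis. In the same way there is a form $\ell_0$ that is generic
  for all of these $\binom{s+2}{2}$ bases, and then any $s$ of the forms $\ell_i$, $i\in I$, are a basis. Thus
  $X:=\{(\ell_i(\xi))_{i\in I}:\xi\in F^s\}$ satisfies (i). Lemma~\ref{lemma_subfield} and $\varphi(r)\le r-1$ give (ii).

  Let $\pi\colon F\to F/K$ be the quotient map of additive groups. If two elements of $X$ yield the same data in (iii), then their difference
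  $x\in X$ satisfies $x_j\in K$ for all $j\in J$ and $x_k=0$. Since $\ell_k$ is generic for $(\ell_j)_{j\in J}$, we get $x_j=0$ for all $j\in J$, so that $x=0$.
\end{proof}

The second ingredient is a pair of codes over alphabets of consecutive sizes.

\begin{definition}
  Let $P$ be a set of size $m$, $P^+:=P\cup\{\infty\}$ with a new symbol $\infty$, and $\eta\ge 0$. An \emph{$\eta$-pair of order $m$} consists of
  codes $G\subseteq P^{s+2}$ and $G^+\subseteq(P^+)^{s+2}$ of minimum distance at least $3$ such that $|G|=m^s$,
  $|G^+|\ge m^s+(s-\eta)m^{s-1}$, and no word of $G^+$ contains $\infty$ more than once.
\end{definition}

Given such a pair, $X$ as in Lemma~\ref{lemma_frame}, and $D\subseteq R$, we define a code $W(X,D,G,G^+)$ over the alphabet
$(R\times P)\cup(D\times\{\infty\})$ of size $mt+|D|$. Its codewords are the words $w(x,g)$ with
\[
  w(x,g)_i:=\begin{cases}(x_i,g_i)&\text{if }g_i\ne\infty,\\ (x_*,\infty)&\text{if }g_i=\infty,\end{cases}\qquad 0\le i\le s+1.
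\]
Here $x$ runs through $X$, and $g$ runs through $G$ if $x_*\notin D$ and through $G^+$ if $x_*\in D$.

\begin{lemma}\label{lemma_wilson}
  The code $W=W(X,D,G,G^+)$ satisfies $d(W)\ge 3$ and $|W|\ge(mt)^s+(s-\eta)|D|(mt)^{s-1}$.
\end{lemma}
\begin{proof}
  Assume that $w(x,g)$ and $w(x',g')$ agree in $s$ positions. Then $g$ and $g'$ agree in these positions, and at most one of them carries
  $\infty$. So, $x$ and $x'$ agree in $s$ different coordinates and $x=x'$ by (i). Therefore $g$ and $g'$ are taken from the same code, and $g=g'$.
  This shows that $w$ is injective and that $d(W)\ge 3$. By (i) each value of $x_*$ occurs for exactly $t^{s-1}$ elements of $X$, so that
  $|W|=t^sm^s+|D|t^{s-1}\big(|G^+|-m^s\big)$.
\end{proof}

Different codewords in $\tau_W(y)$ may come from different members of the pair. So we need a pair that has a good common hint, and we
obtain it from a first application of Lemma~\ref{lemma_wilson}. Here $G$ is regarded as a code over $P^+$, too.

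\begin{lemma}\label{lemma_pair}
  Let $r_0>1$ be a power of $2^{s!}$, let $r_1>\binom{s+2}{2}$ be a prime, and let $m=(r_0r_1)^s$. Then there are an $\eta$-pair $(G,G^+)$ of order $m$
  with $\eta=O(r_0^{-3})$ and a map $\psi$ that is a hint on $(P^+)^{s+1}$ both for $G$ and for $G^+$, such that $\psi$ takes at most
  \[
    \frac{m^s}{(r_0-1)(r_1-1)}+O\!\left(\frac{m^s}{r_1^s}\right)
  \]
  values on $P^{s+1}$ and $O(m^{s-1})$ values on the remaining points.
\end{lemma}
\begin{proof}
  Put $m_0:=r_0^s$ and let $G_0$ be the code of Theorem~\ref{thm_subfield} for the alphabet size $m_0$. The number $m_0+1$ is odd and
  congruent to $2$ modulo every odd prime $p\le s$. So, all $2\times 2$ minors of the system
  \[
    c_1+\dots+c_{s+1}=0,\qquad -c_0+\sum_{i=1}^{s+1}i\,c_i=0
  \]
  are units in $\Z/(m_0+1)\Z$. Hence any values in $s$ positions extend to a unique solution. Rename $0$ as $\infty$, identify the other residues
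  with the alphabet of $G_0$, and let $G_0^+$ be the set of solutions containing $\infty$ at most once. If $s=2$, then only one solution is lost and
  $|G_0^+|=m_0^2+2m_0$. If $s\ge 3$, then at most $\binom{s+2}{2}(m_0+1)^{s-2}$ solutions are lost. So $(G_0,G_0^+)$ is an $\eta$-pair with $\eta=0$
  or $\eta=O(1/m_0)$, respectively. In both cases $\eta=O(r_0^{-3})$.

  Take $X_1$ from Lemma~\ref{lemma_frame} with $\rho=r_1$, put $t_1:=r_1^s$, fix a symbol $a$ of the alphabet of $X_1$, and set
  \[
    G:=W(X_1,\emptyset,G_0,G_0^+),\qquad G^+:=W(X_1,\{a\},G_0,G_0^+).
  \]
  By Lemma~\ref{lemma_wilson} this is an $\eta$-pair of order $m=m_0t_1$, where $(a,\infty)$ plays the role of $\infty$. All words of
  $G^+\setminus G$ have $x_*=a$, so that $|G^+\setminus G|\le t_1^{s-1}(m_0+1)^s=O(m^s/r_1^s)$.

  Apply the map $h$ of $X_1$ to the first components of a point and the hint for $G_0$ to the second components. By (ii) this is a hint $\psi_0$
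  for $G$ on $P^{s+1}$ with at most $\frac{t_1^s}{r_1-1}\cdot\frac{m_0^s}{r_0-1}$ values. We split $(P^+)^{s+1}$ into three parts. On the points
  $b\in P^{s+1}$ with $\tau_{G^+}(b)\subseteq\tau_G(b)$ the map $\psi_0$ is a hint for both codes. The other points of $P^{s+1}$ lie on the
  $O(m^s/r_1^s)$ lines through the points $\bar g$ with $g\in G^+\setminus G$. The points containing $\infty$ lie on a union of
  $(s+1)(m+1)^{s-1}$ lines. On the last two parts we use Lemma~\ref{lemma_lines}.
\end{proof}

\begin{theorem}\label{thm_all_q}
  Let $s\ge 2$ be fixed and $\delta=1/(9s^2+12s)$. For all sufficiently large integers $q$ we have
  $\sigma(\cN_s,q)\ge q^s-\big(1+O(q^{-\delta})\big)q^{s-1/s}$.
\end{theorem}
\begin{proof}
  \emph{Parameters.} Put $z:=q^\delta$, so that $q^{1/s}=z^{9s+12}$. Choose a power $r_0=\Theta(z^4)$ of $2^{s!}$ and a prime $r_1=\Theta(z^5)$.
  By Theorem~\ref{thm_iwaniec} there is an integer $\rho$ without prime divisors $p\le z$ such that
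  \[
    0\le \frac{q^{1/s}}{r_0r_1}-\rho\le\gamma z^2.
  \]
  Since $1<\rho\le z^{9s+12}$, it has at most $9s+12$ prime divisors, so that $\rho/\varphi(\rho)=1+O(1/z)$. Set
  \[
    m:=(r_0r_1)^s,\qquad t:=\rho^s,\qquad Q:=mt,\qquad u:=q-Q.
  \]
  From $0\le q^{1/s}-Q^{1/s}=O(z^{11})$ we get $0\le u/q=O(z^{11}q^{-1/s})$. In particular, $Q\sim q$ and
  $u/t=um/Q=O(z^{9s+11}q^{-1/s})=O(1/z)$, so that $u\le t$. Take $R,X,h,\pi$ from Lemma~\ref{lemma_frame}, take $G,G^+,\psi$ from
  Lemma~\ref{lemma_pair}, and choose $D\subseteq R$ of size $u$. Then $C:=W(X,D,G,G^+)$ is a code with $d(C)\ge 3$ over an alphabet $\cA$ of size $q$.

  \medskip
  \emph{The size of $C$.} We have $q^s\le Q^s+suQ^{s-1}+\binom s2u^2q^{s-2}$ and $\eta=O(z^{-12})$. So Lemma~\ref{lemma_wilson} and
  $q^{1/s}\ge z^{30}$ give
  \begin{equation}\label{eq_size}
    q^s-|C|\le q^s\left(\binom s2\frac{u^2}{q^2}+\eta\,\frac uq\right)
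    =q^{s-1/s}\cdot O\!\left(\frac{z^{22}}{q^{1/s}}+\frac1z\right)=O\!\left(\frac{q^{s-1/s}}{z}\right).
  \end{equation}

  \medskip
  \emph{A hint for $C$.} Write a point $y$ as $y_i=(v_i,b_i)$, where $v\in R^{s+1}$ and $b\in(P^+)^{s+1}$, and let $c=w(x,g)\in\tau(y)$.
  The color $c_0$ reveals $g_0$ and $x_k$, where $k=0$ if $g_0\ne\infty$ and $k=*$ otherwise. Our hint will always include $\psi(b)$. It then suffices
  to recover $x$. Indeed, $x_*$ tells whether $g$ was taken from $G$ or from $G^+$, and since $d(b,\bar g)\le 1$ the word $g$ is determined by $\psi(b)$ and $g_0$.

  First let $b\in P^{s+1}$. Wherever $y_i=c_i$ we have $g_i=b_i\ne\infty$ and therefore $v_i=x_i$. So $d\big(v,(x_1,\dots,x_{s+1})\big)\le 1$, and
  by (ii) the map $y\mapsto\big(h(v),\psi(b)\big)$ is a hint on these points. Since $Q^{1/s}=\rho r_0r_1$, the number of its values is at most
  \begin{equation}\label{eq_case1}
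    Q^{s-1/s}\cdot\frac{\rho}{\varphi(\rho)}\left(\frac{r_0r_1}{(r_0-1)(r_1-1)}+O\!\left(\frac{r_0}{r_1^{s-1}}\right)\right)
    \le\big(1+O(1/z)\big)q^{s-1/s}.
  \end{equation}

  For the points where $b$ contains $\infty$ we use the standard random construction of hash families, cf.\ \cite{FK}. There are at most
  $\big(q(s+1)\big)^{s+1}$ maps from an $(s+1)$-subset of $\cA$ to $\{1,\dots,s+1\}$. A uniformly random map $\cA\to\{1,\dots,s+1\}$ extends a given one
  with probability $(s+1)^{-(s+1)}$. By the union bound there is a family $\cF$ of $O(\log q)$ maps that contains an extension of each of them.
  As $\tau(y)$ is rainbow and has at most $s+1$ elements, we can choose $f_y\in\cF$ such that, for every $c\in\tau(y)$, the words $\bar c$ and $y$ agree outside
  position $f_y(c_0)$. We claim that
  \[
    y\mapsto\Big(f_y,\ \{i:b_i=\infty\},\ \big(\pi(v_1),\dots,\pi(v_{s+1})\big),\ \psi(b)\Big)
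  \]
  is a hint on these points. For the $s$ positions $i\ne f_y(c_0)$ we have $b_i=g_i$. Moreover, $v_i=x_i$ if $b_i\ne\infty$ and $v_i=x_*$ otherwise.
  Since $g$ contains $\infty$ at most once, these are the coordinates of $x$ in a known $s$-set $J\subseteq I\setminus\{0\}$, and $k\notin J$. So (iii) yields $x$.
  Using $(t/\rho)^{s+1}=t^s/\rho$, the number of values is
  \begin{equation}\label{eq_case2}
    O\!\left(\log q\cdot\frac{t^s}{\rho}\cdot m^{s-1}\right)=O\!\left(Q^{s-1/s}\,\frac{\log q}{(r_0r_1)^{s-1}}\right)=O\!\left(\frac{q^{s-1/s}}{z}\right).
  \end{equation}
  The statement now follows from \eqref{eq_size}, \eqref{eq_case1}, \eqref{eq_case2}, and Lemma~\ref{lemma_hint}.
\end{proof}

\subsection{Fixed alphabet sizes}

If $s$ is large compared with $q$, then the relevant quantity is
\begin{equation}\label{eq_kappa}
  \kappa=\kappa(s,q):=\frac{(s+1)(q-1)}{1+\log_2q}.
\end{equation}
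We start from the classical construction of single-error-correcting codes from partial spreads, cf.\ \cite{HP}, but use almost every subspace $1+\log_2q$ times.

\begin{theorem}\label{thm_fixed_lower}
  Let $s\ge 1$, let $q=2^\mu$ with an integer $\mu\ge 1$, and let $k$ be an integer with $2^k\ge\kappa+2q^2$. Then $\sigma(\cN_s,q)\ge q^{s+1}/2^k$.
\end{theorem}
\begin{proof}
  We first recall a standard partial spread \cite{Beutelspacher}. For $j\ge 2\mu$ write $\F_2^j=E\times\F_{2^{j-\mu}}$, where $E$ is a $\mu$-dimensional
  subspace of $\F_{2^{j-\mu}}$. The subspaces $\{(x,\alpha x):x\in E\}$, $\alpha\in\F_{2^{j-\mu}}$, cover each vector outside $\{0\}\times\F_{2^{j-\mu}}$ exactly once.
  Start with $j=k$ and repeat this inside the remaining subspace until it has fewer than $q^2$ elements. This gives at least
  $\frac{2^k-q^2}{q-1}\ge\frac{s+1}{\mu+1}+q$ subspaces of $\F_2^k$ of dimension $\mu$ with pairwise trivial intersections.

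  Split the positions $1,\dots,s+1$ into $N:=\lfloor s/(\mu+1)\rfloor$ \emph{large} groups of size $\mu+1$ and between $1$ and $\mu+1\le q$ groups of size $1$.
  Let $\cA=\F_q$. We can assign to each group $\Gamma$ an injective $\F_2$-linear map $\phi_\Gamma\colon\F_q\to\F_2^k$ such that the images intersect pairwise trivially.
  Choose $\lambda_1,\dots,\lambda_{s+1}\in\F_q$ such that the values on each large group consist of $0$ and an $\F_2$-basis of $\F_q$. Set
  \[
    \Phi(y):=\sum_\Gamma\phi_\Gamma\Big(\sum_{i\in\Gamma}y_i\Big),\qquad
    C:=\Big\{\Big(\sum_i\lambda_iy_i,\;y\Big):y\in\F_q^{s+1},\ \Phi(y)=0\Big\}.
  \]
  Then $C$ is additive and $|C|=q^{s+1}/|\operatorname{im}\Phi|\ge q^{s+1}/2^k$. The kernel of $\Phi$ contains no word of weight $1$. A word of weight $2$ in the kernel has
  the same entry $e\neq 0$ in two positions $i,j$ of one group, so that its color $(\lambda_i+\lambda_j)e$ is non-zero. Thus $d(C)\ge 3$.

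  For a large group $\Gamma$ and $e\in\F_q\setminus\{0\}$ let $H_{\Gamma,e}$ consist of the $c\in C$ such that $\bar c$ has the entry $e$ in an even number of positions of $\Gamma$
  and is zero elsewhere. This is a subgroup of order $2^\mu=q$, and its cosets are rainbow by the choice of the $\lambda_i$. If $|\tau(y)|\ge 2$, then
  $\Phi(y)=\phi_\Gamma(e)$ for a unique group $\Gamma$ and a unique $e\ne 0$. For each $c\in\tau(y)$ the word $\bar c$ then arises from $y$ by adding $e$ in one position of $\Gamma$.
  So $\Gamma$ is large and $\tau(y)$ lies in a coset of $H_{\Gamma,e}$. Hence the cosets in $C$ of all $H_{\Gamma,e}$ form a cover $\cB$. Since there are at least $N+1$ groups, we have
  \[
    |C|+|\cB|\le\frac{|C|}{q}\big(q+N(q-1)\big)=\frac{|C|}{q}\big(1+(N+1)(q-1)\big)\le\frac{|C|}{q}\,|\operatorname{im}\Phi|=q^s,
  \]
  and Theorem~\ref{thm_kurz} applies.
\end{proof}

\section{Upper bounds for the maximum code sizes}\label{sec_upper}

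Besides $\sigma(\cN_s,q)<q^s$ \cite{BKR}, every upper bound for codes of length $s+2$ and minimum distance $3$ applies, see \cite{Kurz}. An example is the
sphere packing bound $q^{s+2}/\big(1+(s+2)(q-1)\big)$. Kurz obtained further numerical bounds by counting the pairs of codewords inside the members of a cover.
We count incidences between codewords and points instead, using Theorem~\ref{thm_iso}.

\begin{theorem}\label{thm_upper}
  For all integers $s\ge 1$ and $q\ge 2$, and $\kappa$ as in \eqref{eq_kappa}, we have
  \[
    \sigma(\cN_s,q)\le q^s-\frac{q^s-q^{s-1}}{q^{1/s}+s}\qquad\text{and}\qquad\sigma(\cN_s,q)\le\frac{q^{s+1}}{\kappa+1}.
  \]
\end{theorem}
\begin{proof}
  Let $C$ be a code that can be $1$-error corrected and $\Delta:=q^s-|C|$. By Theorem~\ref{thm_kurz} we have $d(C)\ge 3$, and there is a cover $\cB$ with
  $|\cB|\le\Delta$. Each $B\in\cB$ satisfies $|B|\le q$ and $d(\bar B)\ge 2$. Points with $|\tau(y)|\ge 2$ lie outside $\bar C$.

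  Call a point $y$ \emph{full} if $|\tau(y)|=s+1$, i.e., if $y\notin\bar C$ and all $s+1$ lines through $y$ meet $\bar C$. In each direction exactly $\Delta$ of the $q^s$
  lines miss $\bar C$. So there are at least $q^{s+1}-q^s-(s+1)q\Delta$ full points. Fix $B\in\cB$ and let $Y$ be the set of full points with $\tau(y)\subseteq B$.
  Then $e(\bar B,Y)=(s+1)|Y|$. If $Y\ne\emptyset$, then Theorem~\ref{thm_iso} gives
  \[
    s|Y|\le L\big(q,q+|Y|\big)\ln q=\frac{|Y|\ln q}{\ln(1+|Y|/q)},
  \]
  i.e., $|Y|\le q\big(q^{1/s}-1\big)$. Every full point is counted for some $B\in\cB$, so that
  \[
    q^{s+1}-q^s-(s+1)q\Delta\le\Delta\, q\big(q^{1/s}-1\big).
  \]
  This is the first inequality.

  For the second one put $M:=q^{s+1}-|C|$. Assign each point with $|\tau(y)|\ge 2$ to one member of $\cB$ containing $\tau(y)$, and let $Y_B$ be the set of points
  assigned to $B$. Then $\sum_B|Y_B|\le M$ and $\sum_B|B|\le q\Delta\le M$. All other points satisfy $|\tau(y)|\le 1$. Double counting, Theorem~\ref{thm_iso}, and \eqref{eq_L} yield
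  \begin{align*}
    |C|(s+1)(q-1)&=\sum_{y\notin\bar C}|\tau(y)|\le M+\sum_{B\in\cB}\big(e(\bar B,Y_B)-|Y_B|\big)\\
    &\le M+L(M,2M)\ln q=M(1+\log_2q).
  \end{align*}
  Thus $\kappa|C|\le q^{s+1}-|C|$.
\end{proof}

Together with the constructions of Section~\ref{sec_lower} this gives our main result.

\begin{theorem}\label{thm_main}
  \begin{enumerate}
    \item[(a)] Let $s\ge 2$ be fixed and $\delta=1/(9s^2+12s)$. As $q\to\infty$ through all integers, we have
    \[
      \sigma(\cN_s,q)=q^s-\big(1+O(q^{-\delta})\big)q^{s-1/s}\qquad\text{and}\qquad
      \log_q\sigma(\cN_s,q)=s-\frac{1+O(q^{-\delta})}{q^{1/s}\ln q}.
    \]
    \item[(b)] If $s\ge 1$ and $q=r^s$ for a prime power $r$, then
    \[
      \frac{q^s-q^{s-1}}{r+s}\le q^s-\sigma(\cN_s,q)\le\frac{q^s-q^{s-1}}{r-1}.
    \]
    \item[(c)] For every fixed $q\ge 2$ we have
    \[
      \limsup_{s\to\infty}\frac{s\cdot\sigma(\cN_s,q)}{q^{s+1}}\le\frac{1+\log_2q}{q-1}.
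    \]
    If $q$ is a power of two, then equality holds and the limit inferior is at least half of this value.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The first bound of Theorem~\ref{thm_upper} gives $q^s-\sigma(\cN_s,q)\ge\big(1-O(q^{-1/s})\big)q^{s-1/s}$. With Theorem~\ref{thm_all_q} we obtain the first formula in (a),
  and the second follows by taking logarithms. The same bound and Theorem~\ref{thm_subfield} give (b). The inequality in (c) follows from the second bound of
  Theorem~\ref{thm_upper}. Now let $q$ be a power of two. For each large $k$ take the largest $s$ with $\kappa+2q^2\le 2^k$. Along this sequence $\kappa\sim 2^k$, so that
  Theorem~\ref{thm_fixed_lower} gives equality. For arbitrary $s$ the smallest admissible $k$ satisfies $2^k<2(\kappa+2q^2)$, which gives the last statement.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

For each fixed $s\ge 2$ we have determined the asymptotic size of the gap between $\sigma(\cN_s,q)$ and the cut-set bound $q^s$. For $s=1$ the expression $q^s-q^{s-1/s}$ equals the
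known value $q-1$. So, the single symbol that $V_2$ reserves for reporting an attack in the diamond network becomes about $q^{s-1/s}$ reserved states in $\cN_s$.
In particular, the value $\frac{q^s+q}{2}-1$ is too small for every $s\ge 2$ and all sufficiently large $q$. Table~\ref{table_examples} illustrates the explicit bounds.

\begin{table}[htp]
  \begin{center}
    \begin{tabular}{lrrrrrr}
      \hline
      $s$             &  2 &   2 &   2 &     2 &     3 &      3\\
      $q$             &  9 &  16 &  25 &   256 &    27 &     64\\
      \hline
      $(q^s+q)/2-1$   & 44 & 135 & 324 & 32895 &  9854 & 131103\\
      lower bound     & 45 & 176 & 475 & 61184 & 10206 & 176128\\
      upper bound     & 66 & 216 & 539 & 61909 & 16524 & 225280\\
      $q^s$           & 81 & 256 & 625 & 65536 & 19683 & 262144\\
      \hline
    \end{tabular}
    \caption{Bounds for $\sigma(\cN_s,q)$ from Theorem~\ref{thm_main}(b).}
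    \label{table_examples}
  \end{center}
\end{table}

We have not tried to optimize $\delta$. By Theorem~\ref{thm_main}(b) one can take $\delta=1/s$ in \eqref{eq_main} if $q$ runs through the $s$-th powers of prime powers, and it
would be interesting to know whether this holds for all $q$. For fixed $q$ we do not know whether the limit in Theorem~\ref{thm_main}(c) exists, nor the value of the
limit superior if $q$ is not a power of two. The exact values that are open in \cite{HKKR,Kurz}, such as $\sigma(\cN_2,4)$, are not settled by our bounds.

\end{document}
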